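# Match Fixing in Advance: Markov Rules and the Exact Selfishness Needed Against Coalitions of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tournament rule turns the results of a round robin among $n$ agents into a lottery over winners. Pennock, Schvartzman, and Xue measure resistance to collusion by a selfishness parameter $\lambda$, and a constant $\lambda$ is now known to suffice against pairs. We ask what happens when colluders must agree before playing each other. They know all other results, are unsure of their own, and may fix their own matches by a joint lottery. For pairs, this changes nothing.

For coalitions of four, it determines the rule up to a choice of rates. For every $n\ge4$, a Condorcet consistent rule denies a Pareto improvement to all such coalitions of at most four agents if and only if it is the stationary distribution of a Markov chain that passes the title from losers to winners at fixed positive rates. We assume neither anonymity nor monotonicity, and these rules resist coalitions of every size. Consequently, in this model the least selfishness that a Condorcet consistent rule needs against coalitions of size up to any $k\ge4$ is exactly $n-2$. The classical fair bets rule is the only one that attains it. If the coalition may also be unsure of other results, no Condorcet consistent rule resists coalitions of four.

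## 1 Introduction

In a round robin tournament, every two agents play once, and a tournament rule then assigns each agent a probability of winning the title. Fairness demands at least Condorcet consistency: an undefeated agent should win. Every such rule lets some pair raise its joint probability by fixing its match [1].

Pennock, Schvartzman, and Xue [9] observed that a joint gain need not be enough to induce collusion. Their agents collude only if the gain exceeds $\lambda$ times what one of them gives up. They proved that Condorcet consistency requires $\lambda\ge1$, conjectured that $\lambda=1$ suffices, and showed that the rules they examined need $\lambda=\Omega(n)$ or fail for every $\lambda$. Later work achieved $\lambda=11$ [8] and then $\lambda=2$ [3].

In that model, colluders know how their match would have ended if played honestly. But a match has to be fixed before it is played. For a pair the distinction is invisible, since uncertainty about one match only rescales the gain and the loss. A larger coalition controls several matches, and it can trade the risk in one against the risk in another. We therefore ask: *which fair rules resist coalitions that fix their matches in advance, and how selfish must the agents be?*

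We study a coalition whose internal matches are the last to be played. It has a belief about their results and may replace that belief with any joint lottery. We call this the *interim* model. Our results, for $n\ge4$, are as follows.

1. The Condorcet consistent rules under which no coalition of at most four agents has an interim Pareto improvement are exactly the *Markov rules* (Theorem 2). Thus, resistance to four agents implies monotonicity, top cycle consistency, and resistance to coalitions of every size.
2. For every $k\ge4$, a Condorcet consistent rule can resist interim coalitions of at most $k$ agents if and only if $\lambda\ge n-2$. At $\lambda=n-2$ the rule is unique (Theorem 3). Here the joint gain is compared with the total loss, as in [3]. We also find the exact threshold when it is compared with the largest individual loss.
3. If coalitions of up to four agents may also be unsure of other matches, every Condorcet consistent rule admits a Pareto improvement (Theorem 4).

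The first two results hold however small the doubt about each internal match is, provided it is not zero.

### 1.1 Related Work

Altman and Kleinberg [1] introduced Pareto non-manipulability for randomized tournament rules. Additive gains of pairs and larger coalitions are studied in [6, 10, 11]. The work closest to ours is [3, 8, 9]. In particular, Ding, Li, and Wang [3] define the selfishness parameter for coalitions of any size with known results, although their construction concerns pairs. The idea of colluders who are uncertain about results was proposed in [10] and developed by Ding and Weinberg [4], who bound the additive gains of pairs. Their deviations keep the matches independent, whereas our coalitions may share a coin.

The Markov rule with equal rates is not new. It is the fair bets method of Daniels [2] and Moon and Pullman [7], and it underlies the Markov tournament solution [5]. Slutzki and Volij [12] axiomatized it as a scoring method. We are not aware of an earlier characterization by resistance to collusion. Our upper bound uses Kac's return time formula. Our lower bound instances generalize the superman-kryptonite tournament of [10], which is also central in [9].

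## 2 Preliminaries

Throughout, the set of agents is $[n]$ with $n\ge4$.

**Definition 1 (Tournament).** A tournament $T$ specifies, for all $i\ne j$, exactly one of $i\succ j$ and $j\succ i$. If $i\succ j$, then $j$ is a *victim* of $i$. We write $T^{ab}$ for $T$ with the match between $a$ and $b$ reversed, and $T^{ab,cd}$ for $(T^{ab})^{cd}$.

**Definition 2 (Tournament rule).** A rule $r$ assigns to each tournament a probability vector $r(T)\in\mathbb R^n$, called its *outcome*. For a distribution $\mu$ over tournaments, $r(\mu)$ is the expected outcome. We write $e_i$ for the outcome in which $i$ wins surely.

### 2.1 Fairness Properties

A nonempty set of agents is *dominant* if its members beat all other agents. The *top cycle* $TC(T)$ is the smallest dominant set. Equivalently, it consists of the agents who reach everyone along paths of wins. When $T$ is clear, $TC(X)$ denotes the top cycle of the subtournament on $X$.

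**Definition 3 (Consistency).** A rule is *Condorcet consistent* (CC) if $r(T)=e_i$ whenever $i$ is undefeated. It is *top cycle consistent* if $r(T)$ is always supported on $TC(T)$.

A rule is *anonymous* if relabeling the agents relabels the outcome.

### 2.2 Non-manipulability Properties

A rule is *monotone* if $r_i(T)\ge r_i(T^{ij})$ whenever $i\succ j$ in $T$.

**Definition 4 (Cubes and shifts).** The *$S$-cube* of $T$ is the set of tournaments that differ from $T$ only in matches between two members of $S$. An *$S$-shift* is a vector $\Delta=r(\nu)-r(\mu)$, where $\mu$ and $\nu$ are distributions on a common $S$-cube.

Here $\mu$ is the coalition's belief about honest play, and $\nu$ is its agreement.

**Definition 5 (Interim non-manipulability).** Let $\Delta$ range over all $S$-shifts with $|S|\le k$, and let $\lambda\ge0$. A rule is

- *interim $k$-PNM* (Pareto non-manipulable) if no $\Delta$ is nonnegative and nonzero on $S$;
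- *interim $k$-$\mathrm{NM}_\lambda$* if always $\sum_{i\in S}\Delta_i\le\lambda\sum_{i\in S}\max\{-\Delta_i,0\}$;
- *interim $k$-$\mathrm{NM}^{\max}_\lambda$* if always $\sum_{i\in S}\Delta_i\le\lambda\max_{i\in S}(-\Delta_i)$.

Each of the last two properties implies the first. Restricting $\mu$ and $\nu$ to point masses gives the *ex post* notions, among them $k$-$\mathrm{NM}_\lambda$ of [3]. For a pair, every shift is a nonnegative multiple of some $r(T^{ij})-r(T)$. Hence for $k=2$ our notions are precisely 2-PNM and 2-$\mathrm{NM}_\lambda$ of [9].

Let $W_S(T)$ be the linear span of the differences between outcomes in the $S$-cube of $T$. If $\mu$ has full support on the cube, then every vector in $W_S(T)$ has a positive multiple of the form $r(\nu)-r(\mu)$. So we may test Definition 5 on all of $W_S(T)$. The definition is also unchanged if we allow just one full-support belief per cube, such as independent upsets of probability $\varepsilon$.

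### 2.3 Tournament Rules

**Definition 6 (Markov rules).** Fix rates $q_{ij}>0$ for all $i\ne j$, independent of the tournament. Given $T$, let the title pass in continuous time from its holder $i$ to each $j\succ i$ at rate $q_{ij}$. The *Markov rule* $\pi^q$ returns the stationary distribution of this chain. The *fair bets rule* is the case of equal rates.

The top cycle is the only closed class of the chain. Hence $\pi^q(T)$ has support exactly $TC(T)$, and it is the unique probability vector at which all the linear functionals

$$B_i^T(x)=\sum_{j:\,i\succ j}q_{ji}x_j-x_i\sum_{j:\,j\succ i}q_{ij}$$

vanish. Note that $\sum_iB_i^T=0$, and that $B_i^T$ depends only on the matches of $i$. The PageRank rule analyzed in [9] is different: it gives every defeated agent the same total exit rate.

**Theorem 1.** *Every Markov rule is CC, top cycle consistent, monotone, and interim $n$-PNM. Under the fair bets rule, every $S$-shift with $|S|=s$ satisfies*

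$$\sum_{j\in S}\Delta_j\le(n-s)\sum_{j\in S}\max\{-\Delta_j,0\}\quad\text{and}\quad\sum_{j\in S}\Delta_j\le(s-1)(n-s)\max_{j\in S}(-\Delta_j).$$

*Proof.* The fairness properties follow from the description of the support. Fix an $S$-cube and write $\pi=\pi^q$. If $S$ misses the top cycle of some member, then $\pi$ is constant on the cube and there is nothing to prove.

Otherwise, let $h_u<\infty$ be the expected time for the title to reach $S$ from $u$. This time is the same throughout the cube. We have $h=0$ on $S$, and $\sum_{v\succ u}q_{uv}(h_u-h_v)=1$ for $u\notin S$. Stationarity gives $\sum_u\pi_u\sum_{v\succ u}q_{uv}(h_u-h_v)=0$. This rearranges to Kac's formula

$$\sum_{j\in S}y_j\pi_j=1,\qquad\text{where}\quad y_j=1+\sum_{u\notin S,\;u\succ j}q_{ju}h_u.\tag{1}$$

The $y_j$ are positive and constant on the cube. Every shift therefore has $\sum_{j\in S}y_j\Delta_j=0$, which excludes Pareto improvements.

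For monotonicity, take $S=\{i,j\}$ and watch the chain only while it is in $S$. It moves from $i$ to $j$ at rate $X=\alpha+q_{ij}\mathbf 1[j\succ i]$ and back at rate $Y=\beta+q_{ji}\mathbf 1[i\succ j]$, where $\alpha,\beta\ge0$ do not depend on their match. From $\pi_iX=\pi_jY$ and (1) we get $\pi_i=Y/(y_iY+y_jX)$. This is weakly larger when $i\succ j$.

Now let all rates be 1, and let $i\in S$ minimize $y_i$. Split the agents outside $S$ into the set $I$ of those who beat $i$ and the set $O$ of the others. Writing $h(I)=\sum_{v\in I}h_v$, we have $y_i=1+h(I)$. If $u$ maximizes $h$ on $O$, then

$$1=\sum_{v\succ u}(h_u-h_v)\ge h_u-h(I),$$

so $h_u\le y_i$. Thus $y_j\le1+h(I)+h(O)\le(1+n-s)y_i$ for all $j\in S$. Finally,

$$\sum_{j\in S}\Delta_j=\sum_{j\in S\setminus\{i\}}\Big(\frac{y_j}{y_i}-1\Big)(-\Delta_j).$$

All $s-1$ coefficients lie in $[0,n-s]$, and both bounds follow. ∎

## 3 Characterization

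**Theorem 2.** *For $n\ge4$, a rule is CC and interim 4-PNM if and only if it is a Markov rule. The only anonymous such rule is the fair bets rule.*

Theorem 1 gives one direction. For the rest of this section, let $r$ be CC and interim 4-PNM. The idea is that the eight outcomes available to any three agents must be coplanar, so a few known outcomes constrain the others. We read the rates off small top cycles and then induct on the size of the top cycle.

**Lemma 1.**

*(a) If $r_i(T^{ij})=r_i(T)$, or if $r_i(T)=r_j(T)=0$, then $r(T^{ij})=r(T)$.*

*(b) If $|S|=3$, the outcomes of each $S$-cube lie in an affine plane in $\mathbb R^n$.*

*(c) If $D$ is dominant and $|D|\le4$, then $r(T)$ is supported on $D$ and depends only on the matches within $D$.*

*Proof.* Suppose $|S|\le3$ and $w\in W_S(T)$ vanishes on $S$. For each $d\notin S$, both $w$ and $-w$ lie in $W_{S\cup\{d\}}(T)$, so $w_d=0$. Thus restriction to $S$ is injective on $W_S(T)$.

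In (a), one of $\pm(r(T^{ij})-r(T))$ is nonnegative on $\{i,j\}$. It must vanish there, and hence everywhere. In (b), the restriction of $W_S(T)$ misses $(1,1,1)$, so $\dim W_S(T)\le2$.

In (c), the coalition $D$ can make any member undefeated, so it can obtain every outcome supported on $D$. If $r(T)$ gave probability to other agents, one of these outcomes would be a Pareto improvement. By (a), the matches outside $D$ are then irrelevant. ∎

**Lemma 2.** *There are rates $q$ such that $r(T)=\pi^q(T)$ whenever $|TC(T)|\le4$.*

We prove Lemma 2 in the appendix. Fix these rates and put $\delta_i(T)=B_i^T(r(T))$. Call $T$ *good* if $\delta(T)=0$, that is, if $r(T)=\pi^q(T)$. Since $\sum_i\delta_i=0$, a tournament is good as soon as all but one of the $\delta_i$ vanish. For $|S|=3$, call an $S$-cube *settled* if $\operatorname{supp}\delta\subseteq S$ throughout it.

**Lemma 3.** *Consider an $S$-cube with $S=\{a,b,c\}$.*

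*(a) If it contains three good tournaments with affinely independent outcomes, it is settled.*

*(b) Suppose it contains two good tournaments with distinct outcomes, both with $r_v=0$, and a tournament with $r_v>0$. Then for each $i\notin S$ there is a constant $\kappa$ with $\delta_i=\kappa r_v$ throughout the cube.*

*(c) Let $U$ be a member with $r_a(U)>0$. If $\delta_a$ vanishes at $U$ and $U^{ab}$, their outcomes differ. If $\delta_a$ and $\delta_c$ vanish at $U$, $U^{ab}$, and $U^{ac}$, their outcomes are affinely independent.*

*(d) If $U$, $U^{ab}$, and $U^{ac}$ are good members and $a\in TC(U)$, the cube is settled.*

*Proof.* For $i\notin S$, the functional $B_i$ is the same throughout the cube. So (a) and (b) follow from Lemma 1(b).

For (c), reversing $ab$ changes $B_a(x)$ by $\pm(q_{ab}x_a+q_{ba}x_b)$, which is nonzero at $r(U)$. This proves the first claim. Next, $B_c^U$ vanishes on the line through $r(U)$ and $r(U^{ab})$. If $x=r(U^{ac})$ were on this line, then $B_c^U(x)=B_c^{U^{ac}}(x)=0$, so $x_a=x_c=0$. Lemma 1(a) would give $r(U)=x$, contradicting $r_a(U)>0$.

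Part (d) follows from (a) and (c). ∎

### 3.1 Reduction to Smaller Top Cycles

Fix a set $D$ with $|D|\ge5$, and assume that every tournament whose top cycle has fewer than $|D|$ members is good. From now on, $D$ is dominant, the matches outside $D$ are fixed, and wins and victims are counted within $D$. Call a tournament *strong* if its top cycle is $D$. The others are good by assumption.

We use two elementary facts. First, an agent $v\notin X$ belongs to $TC(X\cup\{v\})$ if and only if she beats a member of $TC(X)$. In a strong tournament, every $v\in D$ therefore has a *key victim*, meaning a victim in $TC(D\setminus\{v\})$. Second, reversing wins of $v$ preserves strength as long as she keeps a key victim. Indeed, she still reaches everyone, and simple paths to her use none of her wins.

**Lemma 4.** *If $T$ is strong and two members of a triple $S\subseteq D$ have no victims outside $S$, then the $S$-cube of $T$ is settled.*

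*Proof.* Let $z,w$ be these two members and $a$ the third. Every path in $D$ that leaves $\{z,w\}$ does so through $a$, so $a\in TC(D\setminus\{z,w\})$. Order $S$ transitively, from best to worst, as $(a,z,w)$, $(z,a,w)$, or $(w,a,z)$. Of $z$ and $w$, the resulting top cycles contain neither, only $z$, and only $w$. These three tournaments are good, and their supports show that their outcomes are affinely independent. ∎

**Lemma 5.** *Partition $D$ into $L$, $\{v\}$, and $R$, with $|R|\ge2$. Fix the matches within $L\cup\{v\}$, and let all of $R$ beat all of $L$. Let $\mathcal F$ consist of the tournaments of this form in which $v$ has at most two victims in $R$, at least one of them in $TC(R)$. Suppose that $u\in L\cup\{v\}$ has $r_u>0$ in every member of $\mathcal F$ where $v$ has exactly one victim in $R$. Then for each $i\in L$ there is a constant $\kappa$ with $\delta_i=\kappa r_u$ on all of $\mathcal F$.*

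*Proof.* Write $(b,H)$ for the member in which $R$ induces $H$ and the only victim of $v$ in $R$ is $b\in TC(H)$. For $c\in R\setminus\{b\}$, its $\{v,b,c\}$-cube contains two tournaments in which $R$ is dominant. They are good, have $r_u=0$, and have distinct outcomes by Lemma 3(c). By Lemma 3(b), $\delta_i$ is a constant multiple of $r_u$ on this cube.

These cubes cover $\mathcal F$, so it suffices to show that $\delta_i/r_u$ is the same at all $(b,H)$. By the above, the ratio is unchanged when $b$ gains a win in $H$. Once $b$ is undefeated in $H$, it is also unchanged on passing to $(c,H^{bc})$, after which $c$ can gain wins until she is undefeated. Promoting the agents of $R$ in this way, in a fixed order, leads from every starting point to the same tournament. ∎

Call a strong tournament a *$(z,a,b)$-chain* if $z$ beats only $a$ and $a$ beats only $b$.

**Lemma 6.** *Every chain is good. Moreover, $\delta_z=0$ in every strong tournament in which $z$ beats only $a$ and $a$ has two wins.*

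*Proof.* **Step 1: a constant for each pair.** In a $(z,a,b)$-chain $T$, Lemma 4 gives $\operatorname{supp}\delta\subseteq\{z,a,b\}$.

Also $r_a(T)>0$. Otherwise, since $T^{ab}$ has $r_z=r_a=0$, two applications of Lemma 1(a) give $r(T^{ab})=r(T)=r(T^{za})$. But $T^{za}$ is good and has $a$ in its top cycle, a contradiction.

Lemma 5 with $L=\{z\}$ and $u=v=a$ now yields constants $\varepsilon_{za}$ such that

$$\delta_z=\varepsilon_{za}r_a\tag{2}$$

in every strong tournament in which $z$ beats only $a$ and $a$ has at most two wins.

**Step 2: the constants vanish.** Take distinct $z,a,b,w\in D$. Let $R$ be the rest of $D$, which is nonempty. Fix its matches and choose $x\in TC(R)$. Let $R$ beat all four agents, except that $b\succ x$. Put $z\succ a$, $w\succ a$, and $a\succ b$.

This specifies a $\{b,z,w\}$-cube of strong tournaments, in all of which $a$ beats only $b$. Let $U$ and $T$ be the members that order the triple transitively as $(z,w,b)$ and $(b,w,z)$, respectively.

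We claim that $\delta_z=\delta_w=0$ at $U$, $U^{zw}$, and $U^{zb}$.

- The first two are $(a,b,x)$-chains, so Step 1 applies.
- At $U^{zb}$, Lemma 4 for $\{a,w,b\}$ gives $\delta_z=0$.
- Apply Lemma 3(b) to the $\{b,x,z\}$-cube of $U$, using $U^{bx}$ and $U^{bx,xz}$. These are good, have $r_b=0$, and have distinct outcomes because $x\in TC(U^{bx})$. So $\delta_w$ is a constant multiple of $r_b$ on that cube. Since $\delta_w(U)=0<r_b(U)$, we get $\delta_w(U^{zb})=0$.

An agent $i$ with $\delta_i=0$ who beats an agent of positive probability has positive probability herself. Thus $r_z(U)>0$, and by Lemma 3(c) the outcomes of $U$, $U^{zw}$, and $U^{zb}$ are affinely independent. By (2), each of them satisfies $\delta_a=\varepsilon_{ab}r_b$. On the $\{b,z,w\}$-cube this is a fixed linear condition on the outcome, so it also holds at $T$.

But $T$ is a $(z,a,b)$-chain, and Lemma 4 for $\{z,w,a\}$ gives $\delta_b(T)=0$. Therefore

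$$0=\delta_z(T)+\delta_a(T)=\varepsilon_{za}r_a(T)+\varepsilon_{ab}r_b(T).$$

Here $r_a(T)>0$. Also $r_b(T)>0$, because $b\succ w\succ a$ and $\delta_b(T)=\delta_w(T)=0$. Hence $\operatorname{sign}\varepsilon_{za}=-\operatorname{sign}\varepsilon_{ab}$ for all distinct $z,a,b$. Applying this three times around a triangle gives $\varepsilon_{za}=0$. This proves the second assertion.

**Step 3: chains are good.** Fix $z,a,b$ and now let $R=D\setminus\{z,a,b\}$. It remains to show that $\delta_a=0$ on $(z,a,b)$-chains.

Apply Lemma 5 with $L=\{z,a\}$, $v=b$, and $u=a$. It gives $\delta_a=\kappa r_a$ on the chains in which $b$ has at most two victims in $R$. Take the one in which $R$ is transitive and $b$ beats its top agent and its bottom agent $w$. Lemma 4 for $\{z,w,a\}$ gives $\delta_b=0$. So $\delta_a=0$ there, and $\kappa=0$.

If $b$ has at least three victims in $R$, induct on their number. Fix a key victim, and let $c,c'\in R$ be two other victims. Then $T^{bc}$, $T^{bc'}$, and $T^{bc,bc'}$ are good chains. Lemma 3(d) settles the $\{b,c,c'\}$-cube, so $\delta_a(T)=0$. ∎

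**Lemma 7.** *Every strong tournament in which some agent of $D$ has exactly one win is good.*

*Proof.* Let $z$ beat only $a$ in $T$, and put $R=D\setminus\{z,a\}$. We induct on the number $d$ of wins of $a$. The case $d=1$ is Lemma 6.

Fix a key victim $b\in TC(R)$ of $a$. For any other victim $c$, the $\{z,a,c\}$-cube is settled. Indeed, $U=T^{az,ac}$ and $U^{ac}$ are not strong, $U^{az}=T^{ac}$ is good by induction, and $a\in TC(U)$.

If $d\ge3$, take two such victims $c,c'$. Induction and Lemma 3(d) also settle the $\{a,c,c'\}$-cube. The three triples have only $a$ in common, so $T$ is good.

Let $d=2$, with victims $b$ and $c$. Lemma 6 gives $\delta_z=0$, so $\operatorname{supp}\delta\subseteq\{a,c\}$. If $c\in TC(R)$, exchanging $b$ and $c$ shows that $T$ is good.

As the matches in $R$ vary, call a tournament *balanced* if $TC(R)$ contains both or neither of $b$ and $c$. Balanced tournaments are good, since those of the second kind are not strong. It remains to treat $b\in TC(R)$ and $c\notin TC(R)$. There it suffices to settle a cube that avoids $a$. We distinguish three cases.

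(i) *Agent $c$ has no victim in $R$.* Then $T$ is a $(c,z,a)$-chain, so it is good.

(ii) *Agent $c$ has a victim $x\in R$ and loses to some $y\in R\setminus\{b\}$.* Note that $x\notin TC(R)$. Now $b$ reaches $y$, either directly or within $TC(R)$. So $b$ reaches $c$ without using $x$ or the match $bc$. Hence $U=T^{bc}$ is strong, and $b$ and $c$ reach each other within $R$ in each of $U$, $U^{xb}$, and $U^{xc}$. These three are balanced, so the $\{x,b,c\}$-cube is settled.

(iii) *Within $R$, agent $c$ loses only to $b$.* Then $TC(R)=\{b\}$, and both $b$ and $c$ beat the rest of $R$. Take any $x\in R\setminus\{b,c\}$. The tournament $U=T^{cx}$ is strong, and it is good by (i) or (ii). In $U^{bc}$, the agents $b,x,c$ form a cycle. In $U^{bx}$, either $x$ is undefeated in $R$, or some $y\in R$ beats $x$ and we have cycles $b\succ y\succ x\succ b$ and $c\succ y\succ x\succ c$. So $U^{bc}$ and $U^{bx}$ are balanced, and the $\{b,c,x\}$-cube is settled. ∎

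**Lemma 8.** *Every strong tournament $T$ is good.*

*Proof.* We induct on the least number $t$ of wins of an agent of $D$. By Lemma 7, we may assume $t\ge2$.

Let $z$ have $t$ wins, and let $a,b$ be any two of her victims. We claim that the $\{z,a,b\}$-cube is settled. Its members in which $z$ loses to $a$ or $b$ are good by induction. Put $U=T^{za,zb}$. If $z$ has a key victim other than $a$ and $b$, then $U$ is strong, and we use $U,U^{za},U^{zb}$. Otherwise one of the two, say $a$, is key. Then $a\in TC(U)$, and we use $U,U^{az},U^{ab}$.

If $t\ge3$, these triples have only $z$ in common, so $T$ is good.

Let $t=2$, and name the victims of $z$ so that $a\succ b$. We use a second induction, on the total number of wins of $a$ and $b$. Write $\{v,v'\}=\{a,b\}$, and suppose that $v$ has a victim $c\ne v'$ such that $T^{vc}$ is strong. We claim that $\delta_{v'}(T)=0$.

Put $U=T^{vc,vz}$. Agent $z$ has one win in $U$ and in $U^{vc}$, so both are good. The tournament $U^{vz}=T^{vc}$ is good by Lemma 7 or by the second induction. In $T^{vc}$, either $v$ or $v'$ is a key victim of $z$. In the first case $v\in TC(U)$, and in the second $U$ is strong. Either way, Lemma 3(d) settles the $\{v,z,c\}$-cube, which proves the claim.

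Since $b$ has at least two victims and $a$ is not one of them, the claim gives $\delta_a=0$. If $a$ has at least three wins, it also gives $\delta_b=0$. Otherwise $a$ has exactly $t=2$ wins. Then the cube of $a$ and her two victims is settled, so $\delta_z=0$. As $\operatorname{supp}\delta\subseteq\{z,a,b\}$, the tournament is good in both cases. ∎

*Proof of Theorem 2.* Lemmas 2 and 8 give $r=\pi^q$ by induction on the size of the top cycle.

If $r$ is anonymous, it is uniform on every dominant 3-cycle, so

$$q_{ju}=q_{ui}\quad\text{for all distinct }j,u,i.\tag{3}$$

For $n\ge4$, condition (3) makes all rates into and out of any given agent equal. Hence all rates are equal. ∎

## 4 Lower Bounds

Theorem 2 reduces the design problem to a choice of rates. We show that unequal rates can only hurt.

**Theorem 3.** *Let $4\le k\le n$.*

1. *A CC and interim $k$-$\mathrm{NM}_\lambda$ rule exists if and only if $\lambda\ge n-2$.*
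2. *A CC and interim $k$-$\mathrm{NM}^{\max}_\lambda$ rule exists if and only if $\lambda\ge\max_{2\le s\le k}(s-1)(n-s)$.*

*At each threshold, the fair bets rule is the only such rule.*

*Proof.* By Theorem 1, the fair bets rule attains both thresholds. Conversely, any rule with one of these properties is some $\pi^q$ by Theorem 2.

Fix $2\le s\le\min\{k,n-1\}$ and a coalition $S=\{i\}\cup J$ of size $s$. Let $i$ beat all agents outside $S$, and let the members of $J$ lose to all of them. Order the outsiders transitively so that $v\succ u$ only if $q_{vi}\le q_{ui}$.

Starting from an outsider $u$, the title can enter $S$ only at $i$, and its rate of doing so never exceeds $q_{ui}$. Hence $h_u\ge1/q_{ui}$. In (1) we therefore have

$$y_i=1,\qquad y_j\ge1+\sum_{u\notin S}\frac{q_{ju}}{q_{ui}}\quad(j\in J).$$

The cube contains the outcome $e_i$. For each $j\in J$, it also contains an outcome that is positive at $j$ and zero on the rest of $J$: order $S$ transitively with $j$ first and $i$ second. So the restriction of $W_S$ to $S$ is the entire hyperplane orthogonal to $y$.

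Some shift is thus proportional, on $S$, to the vector with $-1$ on $J$ and $\sum_{j\in J}y_j$ at $i$. The $\mathrm{NM}_\lambda^{\max}$ inequality for this shift gives

$$\lambda\ge\sum_{j\in J}(y_j-1)\ge\sum_{j\in J}\sum_{u\notin S}\frac{q_{ju}}{q_{ui}}.$$

For $s=2$, the $\mathrm{NM}_\lambda$ inequality gives the same bound.

Average over all choices of $i$ and $J$. The right side becomes $(s-1)(n-s)$ times the arithmetic mean of $q_{ju}/q_{ui}$ over all ordered triples of distinct agents. The geometric mean of these ratios is 1, so $\lambda\ge(s-1)(n-s)$. Equality requires (3), and hence equal rates. ∎

The case $s=2$ uses only pairs, so it applies to the original model of [9].

**Corollary 1.** *Let $n\ge4$. If a CC rule is 2-$\mathrm{NM}_\lambda$ for some $\lambda<n-2$, then some coalition of at most four agents has an interim Pareto improvement.*

For large $n$, this covers the rules of [3, 8] and any rule that would confirm the conjecture of [9].

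Finally, suppose the coalition may also be unsure of other matches. Call a rule *ex ante $k$-PNM* if, for every belief under which all matches are independent, no coalition of at most $k$ agents obtains a Pareto improvement by drawing its internal results from a joint lottery independent of the other matches.

**Theorem 4.** *For $n\ge4$, no CC rule is ex ante 4-PNM. This holds even if at most one match not internal to the coalition is uncertain.*

The proof, given in the appendix, shows that one uncertain outside match destroys coplanarity for every choice of rates.

## 5 Discussion

What a coalition knows matters greatly once it can have four members. Table 1 summarizes the picture.

**Table 1.** Condorcet consistent rules on $n\ge4$ agents.

| Coalitions | Pareto non-manipulable rules | Least $\lambda$ for $\mathrm{NM}_\lambda$ |
|---|---|---|
| pairs, ex post or interim | many [1] | between 1 and 2 [3, 9] |
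| size up to $k\ge4$, interim | exactly the Markov rules | exactly $n-2$ |
| size up to $k\ge4$, ex ante | none | none suffices |

Our characterization and lower bounds do not apply to the ex post model. For example, the Top Cycle Rule of [1], which is uniform on $TC(T)$, is not a Markov rule, yet it is ex post Pareto non-manipulable by coalitions of every size. To see this, suppose that $S$ changes the top cycle from $A$ to $B\ne A$ and hurts none of its members. Then $\emptyset\ne A\cap S\subseteq B$. So $A\cap B$ was already dominant, which gives $A\subsetneq B$. But then the members of $A\cap S$ are hurt.

We leave two questions open. The first is the interim model with $k=3$, since our proof needs a fourth member to control the probability of an agent outside the triple. The second is whether Theorem 2 survives when the coalition must randomize its matches independently.

## Appendix A: Omitted Proofs

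### A.1 Proof of Lemma 2

Top cycles of size one are handled by CC, and none has size two. By Lemma 1(c), we may ignore all agents outside a dominant set of size at most four. In this proof, $i,j,k,l$ denote distinct agents.

**Three agents.** Consider the dominant cycle $j\succ i$, $k\succ j$, $i\succ k$. All three probabilities are positive. Indeed, if $r_j=0$, then reversing $ij$ and applying Lemma 1(a) shows that the outcome is $e_i$. Reversing $jk$ would then leave the outcome unchanged, although it makes $j$ undefeated.

Define $c(i,j,k)=r_i/r_j$ in this cycle. Then

$$c(i,j,k)\,c(j,k,i)\,c(k,i,j)=1.\tag{4}$$

**Four agents.** Fix a dominant set of four agents. Suppose $j$ loses only to $k$ and beats $i$ and $l$. The cube of the other three agents contains the outcome $e_k$ and the outcomes of the dominant cycles on $\{i,j,k\}$ and $\{l,j,k\}$. These are affinely independent. By Lemma 1(b), throughout that cube

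$$r_j=\frac{r_i}{c(i,j,k)}+\frac{r_l}{c(l,j,k)}.\tag{5}$$

Every top cycle of size four has the form $T(i,j,k,l)$, in which $j$ beats only $i$, $k$ beats only $j$, and $i\succ l$. In this tournament, (5) applied to $l$ and to $i$ gives

$$r_l=\frac{r_k}{c(k,l,i)}+\frac{r_j}{c(j,l,i)},\qquad r_i=\frac{r_l}{c(l,i,j)}+\frac{r_k}{c(k,i,j)}.\tag{6}$$

Hence $r_j+r_k>0$ and $r_i>0$. Also $r_j>0$, since otherwise reversing $ij$ shows that the outcome is $e_i$.

The $\{i,k,l\}$-cube of this tournament contains the outcomes $e_k$ and $e_l$. By Lemma 1(b), there is therefore a constant $b(i,j)>0$ such that $r_i=b(i,j)r_j$ whenever $j$ beats only $i$. In $T(i,j,k,l)$ we likewise have $r_j=b(j,k)r_k$. Put

$$M=M(i,j,k,l)=\big[c(i,j,k)\,c(j,k,l)\,c(k,l,i)\,c(l,i,j)\big]^{-1}.$$

Substituting into (6) and using (4) yields

$$\big(b(i,j)-c(i,j,l)\big)\,b(j,k)=c(i,j,k)\big(c(j,k,i)+M\,c(j,k,l)\big).$$

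So $\xi(i,j,k)=\big(b(i,j)-c(i,j,l)\big)/c(i,j,k)$ is positive, and

$$\xi(i,j,k)=f_p\big(\xi(j,k,l)\big),\qquad\text{where}\quad f_p(t)=\frac{p+M}{p+t},\quad p=\frac{c(j,k,i)}{c(j,k,l)}.$$

Rotating $(i,j,k,l)$ preserves $M$. Thus $\xi(i,j,k)$ is a fixed point of a composition of four maps $f_p$ with the same $M$ and various $p>0$.

Each $f_p$ strictly decreases distances in $\log t$, and it maps the closed interval between $1$ and $M$ into itself. So the positive fixed point is unique and lies in that interval. If $M\ne1$, then $f_p$ never takes the value $M$ on the interval, and it takes the value $1$ only at $M$. The four values of $\xi$ then lie strictly between $1$ and $M$. In all cases,

$$\operatorname{sign}(M-1)=\operatorname{sign}\big(\xi(i,j,k)-1\big)=\operatorname{sign}\big(b(i,j)-c(i,j,k)-c(i,j,l)\big).$$

The last expression is symmetric in $k$ and $l$. This swap and the rotations generate all orders of the four agents, so $M-1$ has the same sign for every order. By (4), the product of $M$ over the six cyclic orders is 1. We conclude that

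$$M(i,j,k,l)=1\qquad\text{and}\qquad b(i,j)=c(i,j,k)+c(i,j,l).\tag{7}$$

**The rates.** Let $g=\log c$. By (4) and (7), the values of $g$ on consecutive triples sum to zero around every cyclic sequence of three or four agents. Fix an agent $o$ and put $G(k,i)=g(k,o,i)$. Subtracting the relation for $(o,j,k)$ from the relation for $(o,i,j,k)$ gives

$$g(i,j,k)=g(o,j,k)-g(o,i,j)+G(k,j)-G(k,i)\qquad(i,j,k\ne o).\tag{8}$$

Summing (8) around a triple shows that the antisymmetric part of $G$ sums to zero around every triangle. Hence this part has the form $u_i-u_k$.

Summing (8) around a quadruple then shows that the symmetric part $P$ of $G$ satisfies

$$P_{ij}+P_{jk}+P_{kl}+P_{li}=2(P_{ik}+P_{jl}).$$

So the three pairings of any four agents other than $o$ have equal $P$-sums. It follows that $p_i=(P_{ij}+P_{ik}-P_{jk})/2$ does not depend on $j$ and $k$, and that $P_{ik}=p_i+p_k$. For $n=4$, this last conclusion is automatic.

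Altogether, $G(k,i)=\alpha_i-\beta_k$ for some numbers $\alpha_i,\beta_i$. For distinct $i,j\ne o$, define

$$\log q_{oi}=\alpha_i,\qquad\log q_{io}=\beta_i,\qquad\log q_{ij}=\alpha_i+g(o,i,j).$$

Then $c(i,j,k)=q_{jk}/q_{ij}$ for all triples. This is immediate when $o$ is first or second. It follows from (4) when $o$ is last, and from (8) when $o$ is absent.

These identities are the balance equations on dominant 3-cycles. In $T(i,j,k,l)$, the equations (6) become $B_l(r)=B_i(r)=0$, and (7) gives $B_j(r)=0$. The fourth equation follows because the four sum to zero. ∎

### A.2 Proof of Theorem 4

Suppose $r$ is such a rule. Taking the internal matches to be fair coins and all others to be known shows that $r$ is interim 4-PNM. So $r=\pi^q$ by Theorem 2.

Let $\{a,b,c,u\}$ be dominant and let $S=\{a,b,c\}$. Agent $u$ loses to $a$ and $b$, and she beats $c$ with probability $1/2$. For a tournament $\sigma$ on $S$, let $T_0$ and $T_1$ be its completions with $c\succ u$ and $u\succ c$, respectively. Put $x(\sigma)=(r(T_0)+r(T_1))/2$.

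The eight points $x(\sigma)$ must be coplanar. Otherwise, starting from the uniform belief, $S$ could move in the direction $e_a+e_b+e_c-3e_u$. The points include $e_a$ and $e_b$, so $x_u/x_c$ is the same for all $\sigma$ with $c\in TC(\sigma)$.

The balance equation of $u$ makes $r_u(T_1)$ a fixed positive multiple of $r_c(T_1)$, while $r_u(T_0)=0$. Hence $r_c(T_0)/r_c(T_1)$ is the same for all these $\sigma$.

Let $h$ denote expected hitting times of $c$ in $T_1$. The values $h_a$ and $h_b$ are the same in $T_0$. Formula (1) for the set $\{c\}$ gives

$$\frac1{r_c(T_0)}=A,\qquad\frac1{r_c(T_1)}=A+q_{cu}h_u,$$

where

$$A=1+\sum_{v\in\{a,b\},\,v\succ c}q_{cv}h_v,\qquad h_u=\frac{1+q_{ua}h_a+q_{ub}h_b}{q_{ua}+q_{ub}}.$$

So $h_u/A$ is the same for all these $\sigma$.

First let $c$ beat both $a$ and $b$, so that $A=1$. If $a\succ b$, then $h_a=1/q_{ac}$, and $h_b$ is a convex combination of $1/q_{ac}$ and $1/q_{bc}$ with positive weights. The case $b\succ a$ is symmetric. If $q_{ac}\ne q_{bc}$, one of the two cases has strictly larger $h_a$ and $h_b$, and hence strictly larger $h_u$. So $q_{ac}=q_{bc}$.

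The labels were arbitrary, so every rate depends only on its destination, say $q_{ij}=\rho_j$. In both of the cases above,

$$\frac{h_u}{A}=\frac1{\rho_a+\rho_b}+\frac1{\rho_c}.$$

Now let $\sigma$ be the cycle $c\succ a\succ b\succ c$. Then $h_a=1/\rho_c$ and $h_b=h_u=1/\rho_a+1/\rho_c$. Moreover, $A=1+\rho_bh_b>(\rho_a+\rho_b)/\rho_a>1$. Therefore

$$\frac{h_u}{A}<\frac1{\rho_a+\rho_b}+\frac1{\rho_c},$$

a contradiction. ∎
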